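\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ent}{\mathbf H}
\newcommand{\dd}{\,\mathrm d}

\title{An elementary proof of transportation inequalities for additive
and scalar equations driven by a fractional Brownian motion with $H>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give one short proof of Saussereau's $T_1$ and $T_2$ inequalities, in
the uniform and $L^2$ metrics, for equations driven by a fractional
Brownian motion with $H>1/2$. It applies to additive noise with a
continuous, one-sided Lipschitz drift, and to scalar equations that the
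Lamperti transform reduces to this case. It uses Talagrand's inequality in
$\R^N$, the row sums of a covariance matrix and one differential
inequality. The constants are at least as good as the original ones, apart
from two that are incorrect as printed and are corrected here.
\end{abstract}

\section{Introduction}

Fix $1/2<H<1$ and $T>0$. Let $B^H$ be an $m$-dimensional fractional
Brownian motion (fBm) on a probability space $(\Omega,\mathcal F,\PP)$:
its coordinates are independent centered Gaussian processes, each with
covariance
\[
R_H(s,t)=\tfrac12\bigl(s^{2H}+t^{2H}-|t-s|^{2H}\bigr),
\]
and its paths are H\"older continuous of every order below $H$. We study
the additive equation in $\R^d$
\begin{equation}\label{add}
X_t=x+\int_0^t b(X_s)\dd s+Z_t,\qquad Z_t=\int_0^t\sigma(s)\dd B^H_s,
\end{equation}
and the scalar equation ($d=m=1$)
\begin{equation}\label{scal}
X_t=x+\int_0^t b(X_s)\dd s+\int_0^t\sigma(X_s)\dd B^H_s,
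\end{equation}
both on $[0,T]$. The integrals are taken path by path. By Young's theorem
\cite{young}, if $f$ and $g$ are H\"older continuous with exponents of sum
$\theta>1$, then the Riemann sums of $\int f\dd g$ converge and
\begin{equation}\label{young}
\Bigl|\int_s^t f\dd g-f_r(g_t-g_s)\Bigr|\le c_{f,g}\,(t-s)^\theta,
\qquad s\le r\le t.
\end{equation}
See \cite{nr} for the general theory of such equations.

For probability measures $\mu,\nu$ on a metric space $(E,\delta)$, put
\[
W_p^\delta(\mu,\nu)=\inf_\pi\Bigl(\int\delta^p\dd\pi\Bigr)^{1/p},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\nu$. The relative
entropy $\Ent(\nu|\mu)$ equals $\int f\log f\dd\mu$ if $\nu=f\mu$, and
$+\infty$ if there is no such density. One says that $\mu$ satisfies
$T_p(C)$ when
\[
W_p^\delta(\mu,\nu)^2\le 2C\,\Ent(\nu|\mu)\qquad\text{for every }\nu .
\]
Since $W_1^\delta\le W_2^\delta$, the property $T_2(C)$ implies $T_1(C)$.

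Talagrand \cite{tal} proved $T_2(1)$ for the standard Gaussian measure.
Feyel and \"Ust\"unel \cite{fu} extended this to Wiener space, and
Djellout, Guillin and Wu \cite{dgw} treated diffusions. For \eqref{add}
and \eqref{scal} the inequalities are due to Saussereau \cite{sau}, who
uses two separate arguments. His proof of $T_1$ rests on fractional
integration by parts, the Garsia--Rodemich--Rumsey lemma and a moment
criterion. His proof of $T_2$ rests on the Volterra representation of the
fBm, Girsanov's theorem and the expression of entropy as the energy of a
drift. Girsanov's theorem is also used in the recent adapted inequalities
of Bayraktar and Lim \cite{bl} for scalar equations.

The approach closest to ours is that of Riedel \cite{rie}, which covers
general Gaussian noise. He proves $T_2$ for a Gaussian measure on a
Fr\'echet space with the Cameron--Martin distance, and then shows that the
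solution is a Lipschitz function of the noise. His constants for additive
equations contain a factor exponential in $T$. As Varvenne \cite{var}
points out, they do not give the large-time concentration obtained in
\cite{sau} for dissipative drifts. For such drifts she proves $T_1$ in the
$L^1$ metric, for all $H\in(0,1)$, by a martingale decomposition.

We keep Riedel's idea of transporting a Gaussian inequality by a Lipschitz
map, but we solve the equation while the noise is still
finite-dimensional. Replace $Z$ by its polygonal interpolation, as in the
Wong--Zakai approximation \cite{wz}. The derivative of the polygon is a
Gaussian vector. Since the increments of $B^H$ are nonnegatively
correlated, its covariance is bounded by a row sum, and this sum
telescopes. One estimate for ordinary differential equations then shows
both that the approximate solution is a Lipschitz function of this vector
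and that it converges to $X$. The only limit of couplings is taken at the
end, for a continuous cost. We therefore need no stochastic or fractional
calculus, no kernel representation, no Cameron--Martin space and no
Gaussian inequality in infinite dimension. Each device used is classical;
the simplification comes from this way of combining them.

Section \ref{main} states the results and compares them with \cite{sau},
and Section \ref{asym} records the resulting deviation bounds. The proofs
occupy Sections \ref{det} and \ref{proofs}. Section \ref{best}, which is
not needed for them, finds the best constant for \eqref{add} in the
uniform metric.

\section{Main results}\label{main}

We write $|\cdot|$ for the Euclidean norm of a vector and the operator
norm of a matrix, $\|\cdot\|_\infty$ for the supremum norm and
$\|\cdot\|_2$ for the norm of $L^2(0,T)$. The space $E=C([0,T];\R^d)$
carries the uniform topology, its Borel $\sigma$-field and the two metrics
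\[
d_\infty(y,z)=\|y-z\|_\infty,\qquad d_2(y,z)=\|y-z\|_2 .
\]
For equation \eqref{add} the hypotheses are the following.
\begin{enumerate}
\item[(A1)] The map $b:\R^d\to\R^d$ is continuous and, for some $B\in\R$,
\[
\langle y-z,b(y)-b(z)\rangle\le B|y-z|^2,\qquad y,z\in\R^d.
\]
\item[(A2)] The map $\sigma:[0,T]\to\R^{d\times m}$ is H\"older continuous
of some order $\beta>1-H$.
\end{enumerate}
A solution is a process with continuous paths that satisfies the equation
almost surely. For Lipschitz $b$, Picard iteration provides exactly one.
In general, our statements concern any given solution.

\begin{theo}\label{thadd}
Under {\rm(A1)} and {\rm(A2)}, the law of a solution of \eqref{add}
satisfies $T_2(C)$ with
\begin{enumerate}
\item[\rm(a)] $\displaystyle C=2HT^{2H-1}\|\sigma\|_\infty^2
\int_0^Te^{2Bt}\dd t$ for the metric $d_\infty$;
\item[\rm(b)] $\displaystyle C=2HT^{2H-1}\|\sigma\|_\infty^2
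\Bigl(\int_0^Te^{Bt}\dd t\Bigr)^2$ for the metric $d_2$.
\end{enumerate}
\end{theo}

For a solution of \eqref{scal} we also require that $\sigma(X)$ be almost
surely H\"older continuous of some order greater than $1-H$, so that
Young's integral is defined. We assume:
\begin{enumerate}
\item[(A3)] The maps $b,\sigma:\R\to\R$ are continuous, and
$0<\sigma_1\le\sigma\le\sigma_2$ for two constants $\sigma_1,\sigma_2$.
\end{enumerate}
Set $F(y)=\int_0^y\mathrm dz/\sigma(z)$ and
$\tilde b=(b/\sigma)\circ F^{-1}$. Note that $F^{-1}:\R\to\R$ is
$\sigma_2$-Lipschitz.

\begin{theo}\label{thscal}
Assume {\rm(A3)}, and suppose that $\tilde b$ satisfies {\rm(A1)} with
constant $\tilde B$. Then the law of a solution of \eqref{scal} satisfies
the inequalities of Theorem \ref{thadd}, with $\sigma_2$ in place of
$\|\sigma\|_\infty$ and $\tilde B$ in place of $B$.
\end{theo}

To put these results in the form given in \cite{sau}, define for $B\ne0$
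\[
S_\infty(B)=\frac{2HT^{2H-1}}{|B|}\bigl(1\vee e^{(2B+|B|)T}\bigr),\qquad
S_2(B)=\frac{2HT^{2H-1}}{B^2}\times
\begin{cases}(e^{3BT}-1)/3,&B>0,\\ 1-e^{BT},&B<0.\end{cases}
\]
The four parts below correspond, in order, to Theorems 1--4 of that paper.

\begin{coro}\label{cor}
The law of a solution has the following properties, where
$q\in\{2,\infty\}$.
\begin{enumerate}
\item[\rm(i)] For \eqref{add}, assume {\rm(A2)}, that $b$ is
$L_b$-Lipschitz and that $2L_bT\le1$. Then $T_2(C)$, and hence $T_1(C)$,
holds for $d_\infty$ with $C=4\|\sigma\|_\infty^2T^{2H}$.
\item[\rm(ii)] For \eqref{scal}, assume {\rm(A3)}, that $b$ is bounded and
$L_b$-Lipschitz, that $\sigma$ is $L_\sigma$-Lipschitz and that
$2\sigma_2(L_b\sigma_2+L_\sigma\|b\|_\infty)T\le\sigma_1^2$. Then
$T_2(C)$, and hence $T_1(C)$, holds for $d_\infty$ with
$C=4\sigma_2^2T^{2H}$.
\item[\rm(iii)] For \eqref{add}, assume {\rm(A1)} with $B\ne0$ and
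{\rm(A2)}. Then $T_2(\|\sigma\|_\infty^2S_q(B))$ holds for $d_q$.
\item[\rm(iv)] For \eqref{scal}, assume {\rm(A3)}, that $b,\sigma$ are
differentiable and that $b'\sigma-\sigma'b\le B$ with $B\ne0$. Then
$T_2(\sigma_2^2S_q(\tilde B))$ holds for $d_q$, where
$\tilde B=B/\sigma_1$ if $B>0$ and $\tilde B=B/\sigma_2$ if $B<0$.
\end{enumerate}
\end{coro}

\begin{remark}
The corollary contains the statements printed in \cite{sau} except at two
points, where they have to be corrected.

First, Theorem 1 there has the constant $K\|\sigma\|_\beta T^{2H}$, where
$\|\sigma\|_\beta\ge\|\sigma\|_\infty$ is the H\"older norm. Part (i)
gives this with $K=4\|\sigma\|_\infty$. For $K$ to be independent of
$\sigma$, the norm must be squared. Indeed, if $b=0$ and $\sigma$ is a
scalar constant, then $T_1(C)$ forces
$C\ge\operatorname{Var}X_T=\sigma^2T^{2H}$, by \eqref{conc} below.

Second, Theorem 4 there uses $\tilde B=B/\sigma_1$ for both signs of $B$.
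This is false for $B<0$. Take $b(y)=-y$, $\sigma\equiv1$, $B=-1$ and
$\sigma_2=1$. Every $\sigma_1\in(0,1)$ is admissible, and
$S_q(-1/\sigma_1)\to0$ as $\sigma_1\to0$. The law of $X$ would then
satisfy $T_2(C)$ for all $C>0$, and so would be a Dirac mass.
\end{remark}

\section{Deviation bounds in small and large time}\label{asym}

Bobkov and G\"otze \cite{bg} showed that the law of $X$ satisfies $T_1(C)$
if and only if, for every $1$-Lipschitz functional $G$, the variable
$G(X)$ is integrable and
$\E e^{\lambda(G(X)-\E G(X))}\le e^{C\lambda^2/2}$ for all
$\lambda\in\R$. Expansion at $\lambda=0$ and Markov's inequality give
\begin{equation}\label{conc}
\operatorname{Var}G(X)\le C,\qquad
\PP\bigl(G(X)-\E G(X)>r\bigr)\le e^{-r^2/(2C)},\quad r>0.
\end{equation}
We apply this to \eqref{add}, with the functionals considered in
\cite[Section 3]{sau}.

\paragraph{Small time.}
Under the assumptions of Corollary \ref{cor}(i),
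\[
\PP\bigl(\|X-x\|_\infty-\E\|X-x\|_\infty>r\bigr)
\le\exp\Bigl(-\frac{r^2}{8\|\sigma\|_\infty^2T^{2H}}\Bigr).
\]

\paragraph{Large time.}
If $V:\R^d\to\R$ is $1$-Lipschitz, its time average along a path is
$T^{-1/2}$-Lipschitz for $d_2$. Under (A1) with $B<0$ and (A2), Theorem
\ref{thadd}(b) therefore yields
\[
\PP\Bigl(\frac1T\int_0^T\bigl[V(X_t)-\E V(X_t)\bigr]\dd t>r\Bigr)
\le\exp\Bigl(-\frac{r^2B^2T^{2-2H}}
{4H\|\sigma\|_\infty^2(1-e^{BT})^2}\Bigr).
\]

\section{Deterministic equations driven by polygonal functions}\label{det}

In this section $b$ satisfies (A1). We start from the classical stability
estimate for such vector fields.

\begin{lemma}\label{ode}
Let $y,z$ be absolutely continuous, with $y_0=z_0$, $\dot y=b(y)+u$ and
$\dot z=b(z)+v$ almost everywhere. Then
\[
|y_t-z_t|\le\int_0^te^{B(t-s)}|u_s-v_s|\dd s .
\]
\end{lemma}

\begin{proof}
The function $r=|y-z|$ is absolutely continuous. Almost everywhere on
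$\{r>0\}$ we have
$r\dot r=\langle y-z,\dot y-\dot z\rangle\le Br^2+r|u-v|$. Almost
everywhere on $\{r=0\}$ we have $\dot r=0$, because $r$ is minimal there.
Thus $\dot r\le Br+|u-v|$ almost everywhere. Multiply by $e^{-Bt}$ and
integrate.
\end{proof}

For a step function $u$, let $\Phi(u)\in E$ be the solution of
$\dot y=b(y)+u$, $y_0=x$. It exists locally by Peano's theorem. Lemma
\ref{ode} shows that it is unique and, with $z\equiv x$ and
$v\equiv-b(x)$, that it does not blow up. Combining the lemma with the
Cauchy--Schwarz inequality, and then with the convolution inequality
$\|f*g\|_2\le\|f\|_1\|g\|_2$, we get
\begin{equation}\label{lip}
\begin{aligned}
\|\Phi(u)-\Phi(v)\|_\infty&\le
\Bigl(\int_0^Te^{2Bt}\dd t\Bigr)^{1/2}\|u-v\|_2,\\
\|\Phi(u)-\Phi(v)\|_2&\le\Bigl(\int_0^Te^{Bt}\dd t\Bigr)\|u-v\|_2 .
\end{aligned}
\end{equation}

\begin{prop}\label{approx}
Let $y,g\in E$ satisfy $g_0=0$ and $y_t=x+\int_0^tb(y_s)\dd s+g_t$. If
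$g^n\in E$ are piecewise linear, $g^n_0=0$ and $g^n\to g$ uniformly, then
$\Phi(\dot g^n)\to y$ uniformly.
\end{prop}

\begin{proof}
The path $y^n=y-g+g^n$ is absolutely continuous, starts at $x$ and tends
uniformly to $y$. It satisfies $\dot y^n=b(y^n)+\dot g^n+\varepsilon^n$
with $\varepsilon^n=b(y)-b(y^n)$. Since $b$ is uniformly continuous on
bounded sets, $\|\varepsilon^n\|_\infty\to0$. By Lemma \ref{ode},
$\|y^n-\Phi(\dot g^n)\|_\infty\le Te^{|B|T}\|\varepsilon^n\|_\infty\to0$.
\end{proof}

\section{Proofs of the main results}\label{proofs}

\subsection{Preliminaries}

Let $\gamma_N$ be the standard Gaussian measure on $\R^N$. The one
transportation inequality that we take as known is Talagrand's
\cite{tal}: every probability measure $\eta$ on $\R^N$ has a coupling
$\pi$ with $\gamma_N$ such that
\begin{equation}\label{tal}
\int|\zeta-\zeta'|^2\dd\pi(\zeta,\zeta')\le2\Ent(\eta|\gamma_N).
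\end{equation}
The next lemma combines the stability of $T_2$ under Lipschitz maps and
under limits \cite[Lemmas 2.1 and 2.2]{dgw}. Related approximation
arguments appear in \cite{fww,rie,ust}. Almost sure convergence allows a
direct proof.

\begin{lemma}\label{transfer}
Let $\delta$ be $d_\infty$ or $d_2$. Let $\xi_n$ be random vectors on
$(\Omega,\mathcal F,\PP)$ with laws $\gamma_{N_n}$. Let
$\Psi_n:\R^{N_n}\to E$ be continuous and $\sqrt{C_n}$-Lipschitz for
$\delta$, where $C_n\to C$. If $\Psi_n(\xi_n)\to X$ uniformly, almost
surely, then the law $\mu$ of $X$ satisfies $T_2(C)$ for $\delta$.
\end{lemma}

\begin{proof}
Let $\nu=f\mu$ have finite entropy. Under $\mathbb Q=f(X)\PP$ the law of
$X$ is $\nu$, and the law of $\xi_n$ is $f_n\gamma_{N_n}$, where
$f_n(\xi_n)=\E[f(X)\mid\xi_n]$. Jensen's inequality gives
$\Ent(f_n\gamma_{N_n}|\gamma_{N_n})\le\Ent(\nu|\mu)$. Apply $\Psi_n$ to
both coordinates of the coupling in \eqref{tal}. We obtain a coupling
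$\pi_n$ of the laws of $\Psi_n(\xi_n)$ under $\mathbb Q$ and under $\PP$,
with
\[
\int\delta^2\dd\pi_n\le2C_n\Ent(\nu|\mu).
\]
Since $\mathbb Q\ll\PP$, the marginals of $\pi_n$ converge weakly to $\nu$
and $\mu$. Hence $(\pi_n)$ is tight, and a subsequence converges to a
coupling $\pi$ of $\nu$ and $\mu$. As $\delta^2$ is continuous and
nonnegative, $\int\delta^2\dd\pi\le2C\Ent(\nu|\mu)$.
\end{proof}

For $n\ge1$, put $h=T/n$, $t_k=kh$ and $I_k=[t_{k-1},t_k]$. Write
$\Delta_Jg$ for the increment of a function $g$ over an interval $J$, and
set
\[
\rho(J,J')=\E\bigl[\Delta_JB^{H,1}\,\Delta_{J'}B^{H,1}\bigr],\qquad
\rho_{kl}=\rho(I_k,I_l),\qquad \kappa=2HT^{2H-1}\|\sigma\|_\infty^2,
\]
where $B^{H,1}$ is the first coordinate of $B^H$. The following is a
discrete form of the standard $L^2$ bound for integrals against an fBm,
which is also used in \cite{sau}. We prove it by Schur's test.

\begin{lemma}\label{cov}
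Assume {\rm(A2)}. For $a_1,\dots,a_n\in\R^d$, the variable
$M=\sum_k\langle a_k,\Delta_{I_k}Z\rangle$ is centered Gaussian, and
\[
\E M^2\le\|\sigma\|_\infty^2\sum_{k,l}\rho_{kl}|a_k||a_l|
\le\kappa h\sum_k|a_k|^2 .
\]
\end{lemma}

\begin{proof}
Since $t\mapsto|t|^{2H}$ is convex, on every uniform grid we have
\[
\rho_{kl}=\tfrac12h^{2H}
\bigl(|k-l+1|^{2H}-2|k-l|^{2H}+|k-l-1|^{2H}\bigr)\ge0 .
\]
Cut each $I_k$ into $p$ equal intervals $J$, with left endpoints $s_J$. As
$p\to\infty$, the centered Gaussian variables
$M_p=\sum_k\sum_{J\subset I_k}\langle\sigma(s_J)^*a_k,\Delta_JB^H\rangle$
converge almost surely to $M$, so $M$ is centered Gaussian. Positivity on
the finer grid gives
\[
\E M_p^2=\sum_{k,l}\ \sum_{J\subset I_k,\,J'\subset I_l}\rho(J,J')\,
\langle\sigma(s_J)^*a_k,\sigma(s_{J'})^*a_l\rangle
\le\|\sigma\|_\infty^2\sum_{k,l}\rho_{kl}|a_k||a_l| ,
\]
and Fatou's lemma yields the first inequality. The second follows from
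$|a_k||a_l|\le\frac12(|a_k|^2+|a_l|^2)$, the symmetry of $(\rho_{kl})$ and
\[
\sum_l\rho_{kl}=R_H(t_k,T)-R_H(t_{k-1},T)
=H\int_{I_k}\bigl(t^{2H-1}+(T-t)^{2H-1}\bigr)\dd t\le2HT^{2H-1}h.
\qedhere
\]
\end{proof}

\subsection{The additive equation}

\begin{proof}[Proof of Theorem \ref{thadd}]
Let $Z^n$ be the polygonal interpolation of $Z$ at $t_0,\dots,t_n$. Its
derivative lies in the finite-dimensional space
$\mathcal S_n\subset L^2(0,T;\R^d)$ of functions that are constant on the
interior of each $I_k$. If $\varphi\in\mathcal S_n$ has values
$a_1,\dots,a_n$, then
\[
\langle\varphi,\dot Z^n\rangle_{L^2}
=\sum_k\langle a_k,\Delta_{I_k}Z\rangle,\qquad
\|\varphi\|_2^2=h\sum_k|a_k|^2 .
\]
By Lemma \ref{cov}, $\dot Z^n$ is thus a centered Gaussian vector whose
covariance has all its eigenvalues in $[0,\kappa]$. Let $N_n$ be the rank
of this covariance. Diagonalizing it, we write $\dot Z^n=A_n\xi_n$, where
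$\xi_n$ has law $\gamma_{N_n}$ and $A_n:\R^{N_n}\to\mathcal S_n$ is linear
with norm at most $\sqrt\kappa$.

By \eqref{lip}, the map $\Psi_n=\Phi\circ A_n$ is $\sqrt C$-Lipschitz for
each of the two metrics, with $C$ as in (a) or (b). Since $Z$ is
continuous, $Z^n\to Z$ uniformly. Proposition \ref{approx} then gives
$\Psi_n(\xi_n)=\Phi(\dot Z^n)\to X$ uniformly, almost surely. Lemma
\ref{transfer} completes the proof.
\end{proof}

\subsection{The scalar equation and the constants}

\begin{proof}[Proof of Theorem \ref{thscal}]
As in \cite{sau}, we use the Lamperti transform $Y=F(X)$. Let $s<t$. By
the mean value and intermediate value theorems,
$Y_t-Y_s=(X_t-X_s)/\sigma(X_r)$ for some $r\in[s,t]$. Using \eqref{scal},
and \eqref{young} at this point $r$, we obtain
\[
Y_t-Y_s=\frac1{\sigma(X_r)}\int_s^tb(X_u)\dd u+B^H_t-B^H_s+o(t-s).
\]
Hence $Y-B^H$ is differentiable, with continuous derivative
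$b(X)/\sigma(X)=\tilde b(Y)$. So $Y$ solves \eqref{add} with drift
$\tilde b$, noise $Z=B^H$ and initial value $F(x)$. Take the maps $\Psi_n$
constructed in the previous proof for $Y$, and compose them with
$y\mapsto F^{-1}\circ y$. This last map is $\sigma_2$-Lipschitz for both
metrics and sends $Y$ to $X$, so Lemma \ref{transfer} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(i) Use Theorem \ref{thadd}(a) with $B=L_b$. We have
$\int_0^Te^{2L_bt}\dd t\le\int_0^Te^{t/T}\dd t=(e-1)T$ and $2H(e-1)<4$.

(ii) The function $b/\sigma$ is Lipschitz with constant
$(L_b\sigma_2+L_\sigma\|b\|_\infty)/\sigma_1^2$. In Theorem \ref{thscal}
we may take $\tilde B$ equal to $\sigma_2$ times this number. Then
$2\tilde BT\le1$, and we conclude as in (i).

(iii) Put $w=e^{BT}$. The integral factors in Theorem \ref{thadd} are
$(w^2-1)/(2B)$ and $(w-1)^2/B^2$. If $B<0$, then $0<w<1$ and they are at
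most $1/|B|$ and $(1-w)/B^2$. If $B>0$, they are at most $w^3/B$ and
$(w^3-1)/(3B^2)$, the latter because $3(w-1)\le w^2+w+1$.

(iv) We have
$\tilde b'=\bigl((b'\sigma-\sigma'b)/\sigma\bigr)\circ F^{-1}\le\tilde B$.
Apply Theorem \ref{thscal} and the comparison made in (iii).
\end{proof}

\section{A remark on the best constant for the uniform metric}\label{best}

When $B<0$, the constant in Theorem \ref{thadd}(a) grows like $T^{2H-1}$,
as does the one in \cite{sau}. The first inequality of Lemma \ref{cov}
removes this growth. It leads to a comparison with the fractional
Ornstein--Uhlenbeck process, a process already used in this role for tail
bounds (see, for instance, \cite{lps}). Put
\[
v=H(2H-1)\int_0^T\!\!\int_0^Te^{B(s+t)}|t-s|^{2H-2}\dd s\dd t .
\]

\begin{prop}\label{sharp}
Under {\rm(A1)} and {\rm(A2)}, the law of a solution of \eqref{add}
satisfies $T_2(\|\sigma\|_\infty^2v)$ for $d_\infty$. This constant is the
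smallest possible when $d=m=1$, $b(y)=By$ and $\sigma$ is constant. If
$B<0$, then $v\le H\Gamma(2H)|B|^{-2H}$ for every $T$.
\end{prop}

\begin{proof}
We improve the Lipschitz bound for $\Psi_n=\Phi\circ A_n$. Fix
$\zeta,\zeta'\in\R^{N_n}$ and $t\in I_j$, and let $w_1,\dots,w_n$ be the
values of $w=A_n(\zeta-\zeta')$. Let $\varphi\in\mathcal S_n$ equal
$e^{Bt_{j-k}}w_k/|w_k|$ on $I_k$ if $k\le j$ and $w_k\ne0$, and zero
otherwise. For $s\in I_k$ with $k\le j$ we have $|t-s-t_{j-k}|\le h$, so
Lemma \ref{ode} gives
\[
|\Psi_n(\zeta)_t-\Psi_n(\zeta')_t|
\le e^{|B|h}\langle\varphi,w\rangle_{L^2}
\le e^{|B|h}\,|A_n^*\varphi|\,|\zeta-\zeta'| .
\]
The numbers $\rho_{kl}$ are nonnegative and depend only on $|k-l|$. By
Lemma \ref{cov} and the change of indices $k\mapsto j+1-k$,
$l\mapsto j+1-l$,
\[
|A_n^*\varphi|^2=\E\langle\varphi,\dot Z^n\rangle_{L^2}^2
\le\|\sigma\|_\infty^2v_n,\qquad
v_n=\sum_{k,l=1}^n\rho_{kl}\,e^{B(t_{k-1}+t_{l-1})} .
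\]
Since $\rho_{kl}$ is the integral of $H(2H-1)|t-s|^{2H-2}$ over
$I_k\times I_l$, we have $v_n\to v$. Lemma \ref{transfer} with
$C_n=e^{2|B|h}\|\sigma\|_\infty^2v_n$ proves the first assertion.

In the linear case, $X_T=e^{BT}x+\sigma\int_0^Te^{B(T-s)}\dd B^H_s$. The
Riemann sums of this integral at right endpoints are centered Gaussian
with variance $v_n$. Thus $\operatorname{Var}X_T=\sigma^2v$, and
\eqref{conc} excludes any smaller constant. Finally, for $B<0$,
\[
v\le2H(2H-1)\int_0^\infty e^{2Bs}\dd s\int_0^\infty e^{Br}r^{2H-2}\dd r
=H\Gamma(2H)|B|^{-2H}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{bl} E. Bayraktar and F. R. Lim (2026). Adapted transport
inequalities in continuous time. arXiv:2611.21815.

\bibitem{bg} S. G. Bobkov and F. G\"otze (1999). Exponential integrability
and transportation cost related to logarithmic Sobolev inequalities.
\emph{J. Funct. Anal.} \textbf{163}, 1--28.

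\bibitem{dgw} H. Djellout, A. Guillin and L. Wu (2004). Transportation
cost-information inequalities and applications to random dynamical systems
and diffusions. \emph{Ann. Probab.} \textbf{32}, 2702--2732.

\bibitem{fww} S. Fang, F.-Y. Wang and B. Wu (2007). Transportation cost
inequality on path spaces with uniform distance. arXiv:0712.3139.

\bibitem{fu} D. Feyel and A. S. \"Ust\"unel (2004). Monge--Kantorovitch
measure transportation and Monge--Amp\`ere equation on Wiener space.
\emph{Probab. Theory Related Fields} \textbf{128}, 347--385.

\bibitem{lps} X.-M. Li, F. Panloup and J. Sieber (2022). On the
(non-)stationary density of fractional-driven stochastic differential
equations. arXiv:2204.06329.

\bibitem{nr} D. Nualart and A. R\u{a}\c{s}canu (2002). Differential
equations driven by fractional Brownian motion. \emph{Collect. Math.}
\textbf{53}, 55--81.

\bibitem{rie} S. Riedel (2017). Transportation-cost inequalities for
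diffusions driven by Gaussian processes. \emph{Electron. J. Probab.}
\textbf{22}. arXiv:1403.2585.

\bibitem{sau} B. Saussereau (2012). Transportation inequalities for
stochastic differential equations driven by a fractional Brownian motion.
\emph{Bernoulli} \textbf{18}, 1--23. arXiv:1202.6558.

\bibitem{tal} M. Talagrand (1996). Transportation cost for Gaussian and
other product measures. \emph{Geom. Funct. Anal.} \textbf{6}, 587--600.

\bibitem{ust} A. S. \"Ust\"unel (2010). Transportation cost inequalities
for diffusions under uniform distance. arXiv:1009.5251.

\bibitem{var} M. Varvenne (2019). Concentration inequalities for
stochastic differential equations with additive fractional noise.
arXiv:1901.03502.

\bibitem{wz} E. Wong and M. Zakai (1965). On the convergence of ordinary
integrals to stochastic integrals. \emph{Ann. Math. Statist.} \textbf{36},
1560--1564.

\bibitem{young} L. C. Young (1936). An inequality of the H\"older type,
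connected with Stieltjes integration. \emph{Acta Math.} \textbf{67},
251--282.

\end{thebibliography}

\end{document}
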